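\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\e}{\epsilon}
\newcommand{\wth}{\mathfrak{h}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\SSS}{\mathcal{S}}
\newcommand{\BB}{\mathcal{B}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\PPP}{\mathbb{P}}
\newcommand{\EEE}{\mathbb{E}}

\newtheorem{theo}{Theorem}
\newtheorem{fact}{Fact}
\newtheorem{lem}{Lemma}[section]
\newtheorem{propo}{Proposition}[section]
\numberwithin{equation}{section}

\begin{document}

\title{A short martingale proof of the uniform in bandwidth Strassen bound for the local uniform empirical process}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $\DD_{n,h,t}$ be the local uniform empirical process with bandwidth $h$ at a fixed point $t\in[0,1)$, and let $\SSS$ be the Strassen ball. Suppose that $h_n\to0$ and $n\wth_n/\log\log n\to\infty$. We give a short proof of Varron's theorem that, almost surely, the sup-norm distance from $\DD_{n,h,t}/(2h\log\log n)^{1/2}$ to $\sqrt2\,\SSS$ tends to zero uniformly in $\wth_n\le h\le h_n$. No monotonicity of the two sequences is needed. The path is approximated by its exponential moving average, and a single stopped supermartingale controls both the energy of this average and the approximation error.
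\end{abstract}

\section{Introduction}

Consider independent random variables $U_1,U_2,\ldots$, uniform on $[0,1]$. Write $F_n$ for the empirical distribution function of the first $n$ of them, and $\alpha_n(x):=\sqrt n(F_n(x)-x)$. For $t\in[0,1)$ and $0<h\le1-t$, the local empirical process is
\begin{equation}
\DD_{n,h,t}(s):=\alpha_n(t+hs)-\alpha_n(t),\qquad s\in[0,1].
\end{equation}
Its paths belong to the space $B([0,1])$ of c\`adl\`ag functions, which carries the sup norm $\|\cdot\|$. For absolutely continuous $g$, put $\|g\|_H^2:=\int_0^1\dot g^2$. The Strassen ball is
\begin{equation}
\SSS:=\big\{g\text{ absolutely continuous}:\ g(0)=0,\ \|g\|_H\le1\big\}.
\end{equation}
Note that $\|g\|\le1$ for $g\in\SSS$, by the Cauchy--Schwarz inequality. We set $\log_2n:=\log\log(n\vee3)$.

Mason (1988) proved that $\SSS$ is the almost sure cluster set of the sequence $\DD_{n,h_n,t}/(2h_n\log_2n)^{1/2}$ whenever, for large $n$,
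\begin{equation}\label{CRS}
h_n\downarrow0,\qquad nh_n\uparrow\infty,\qquad nh_n/\log_2n\to\infty.
\end{equation}
Varron (2012, Theorem 1) let the bandwidth vary between two sequences $\wth_n<h_n/2$ satisfying (\ref{CRS}), and showed that the normalised paths approach $\sqrt2\,\SSS$ uniformly over that range. His proof establishes a uniform large deviation principle, by treating finite dimensional marginals along the lines of Ellis (1984) and passing to paths through the work of Arcones (2003). It also uses the oscillation inequality of Einmahl and Mason (1988), the maximal inequality of Montgomery-Smith (1993), and an exponential bound from Shorack and Wellner (1986).

We prove that theorem without any of these tools. The usual division into finite dimensional estimates and oscillation estimates also disappears, for two reasons.
\begin{enumerate}
\item The approximating function can be written down. Given a path $f$, solve $\dot g=K(f-g)$ with $g(0)=0$. The quantity $V(s)=\int_0^s\dot g^2+K(f(s)-g(s))^2$ dominates both the energy of $g$ and the error. One second order Taylor expansion shows that a suitable exponential of $V$, once stopped, is a supermartingale.
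\item A uniform neighbourhood of $\SSS$ is stable under $f\mapsto f(\theta\,\cdot)$ for $0<\theta\le1$. A bound at one bandwidth therefore passes to slightly smaller bandwidths, and two bandwidths never have to be compared by a probability estimate.
\end{enumerate}
The only probabilistic inputs are the intensity of the empirical counting process, Markov's inequality and the Borel--Cantelli lemma.

Several ingredients have earlier sources. Causal pursuit of a random path by a function of small energy was studied by Lifshits and Setterqvist (2015) and by Kabluchko and Lifshits (2017). For a Wiener path, our exponential is the classical Girsanov density associated with an Ornstein--Uhlenbeck process. Stopping time methods for empirical deviations appear, for example, in Liptser (2009). The maximum over the sample size is handled by Ottaviani's argument, which we write out. The geometric grid of bandwidths, whose cardinality accounts for the factor $\sqrt2$, is as in Varron (2012).

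The result is stated in \S\ref{main} and proved in \S\ref{proof}. Varron's two other theorems, on joint limit laws and on a Bahadur--Kiefer representation, are not treated here.

\section{Main result}\label{main}

The following statement contains Theorem 1 of Varron (2012). It requires neither the monotonicity conditions in (\ref{CRS}) nor the condition $\wth_n<h_n/2$.

\begin{theo}\label{T1}
Fix $t\in[0,1)$. Let $0<\wth_n\le h_n$ be constants such that $h_n\to0$ and $n\wth_n/\log_2n\to\infty$. Then, with probability one,
\begin{equation}\label{goal}
\lim_{n\to\infty}\ \sup_{\wth_n\le h\le h_n}\ \inf_{g\in\sqrt2\,\SSS}
\Big\|\frac{\DD_{n,h,t}}{(2h\log_2n)^{1/2}}-g\Big\|=0.
\end{equation}
\end{theo}

\noindent\textbf{Remark}: Varron asked whether $\sqrt2\,\SSS$ can always be replaced by $\SSS$. A negative answer follows from a theorem of Cs\'aki (1977), which plays no part in our proof. By that theorem, almost surely,
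\[
\limsup_{n\to\infty}\ \sup_{x_n\le x\le1-x_n}\frac{|\alpha_n(x)|}{(2x(1-x)\log_2n)^{1/2}}
=\begin{cases}\sqrt2&\text{if }x_n=n^{-1/2},\\ 1&\text{if }x_n=1/\log n.\end{cases}
\]
Take $t=0$, $\wth_n=n^{-1/2}$ and $h_n=1/\log n$, and suppose that (\ref{goal}) held with a radius $c<\sqrt2$. Evaluation at $s=1$ would bound the above ratio by $c+o(1)$ on $[\wth_n,h_n]$, and the symmetry $U_i\mapsto1-U_i$ would do the same on $[1-h_n,1-\wth_n]$. The first limit superior would then be at most $\max(c,1)<\sqrt2$, a contradiction.

\section{Proof of Theorem \ref{T1}}\label{proof}

An exponential inequality for one bandwidth is proved in \S\ref{ineq}. In \S\ref{end} we sum it over a grid. Throughout, $t\in[0,1)$ and $\e\in(0,1/2]$ are fixed, and $K:=\e^{-2}$.

\subsection{An exponential inequality}\label{ineq}

\subsubsection{Definitions}

Let $\BB$ be the closed unit ball of $B([0,1])$, and put $\CC:=\SSS+\e\BB$. This set is convex and contains $0$, so $c\,\CC$ increases with $c\ge0$. Moreover,
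\begin{equation}\label{stable}
f\in\CC,\quad 0<\theta\le1\qquad\Longrightarrow\qquad f(\theta\,\cdot)\in\CC,
\end{equation}
because this change of time increases neither $\|\cdot\|$ nor $\|\cdot\|_H$.

To each $f\in B([0,1])$ we attach the functions
\begin{align}
g(s)&:=K\int_0^se^{-K(s-y)}f(y)\,dy,\qquad v(s):=K\big(f(s)-g(s)\big),\label{gv}\\
V(s)&:=\int_0^sv(y)^2\,dy+\frac{v(s)^2}{K},\label{V}
\end{align}
and the number $q(f):=\sup_{0\le s\le1}V(s)^{1/2}$. As $v$ is linear in $f$, the map $q$ is a seminorm. As $V$ is c\`adl\`ag, the supremum may be taken over rational $s$, so no measurability problem arises.

We have $g(0)=0$ and $g(s)=\int_0^sv$. Hence (\ref{V}) gives $\|g\|_H\le q(f)$ and $|f(s)-g(s)|\le\e V(s)^{1/2}$. Therefore
\begin{equation}\label{incl}
f\in q(f)\,\CC.
\end{equation}

\subsubsection{The inequality and its proof}

For $j\ge0$ and $0\le x\le1-t$, let
\[
S_j(x):=\sum_{i=1}^j\big(1_{(t,t+x]}(U_i)-x\big),
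\]
so that $S_n(h\,\cdot)=\sqrt n\,\DD_{n,h,t}$.

\begin{propo}\label{P}
There is $\delta\in(0,1-t)$, depending only on $\e$ and $t$, with the following property. Suppose that
\begin{equation}\label{range}
0<h\le\delta,\qquad L\ge1/\delta,\qquad nh\ge L/\delta,
\end{equation}
and set $f_j:=S_j(h\,\cdot)/(2nhL)^{1/2}$. Then, for $0<u\le2$,
\begin{equation}\label{max}
\PPP\Big(\max_{j\le n}q(f_j)>u+\e\Big)\le2\exp\big(-(u^2-\e^2/2)L\big).
\end{equation}
\end{propo}

The time at which $U_i$ enters $(t,t+hs]$ has distribution function $hs$ for $s\in[0,1]$, and thus hazard rate $h/(1-hs)$. This gives the following standard formula (see Br\'emaud (1981), or Shorack and Wellner (1986, Chapter 6)).

\begin{fact}\label{F}
Let $0<h<1-t$. The process $N(s):=\sharp\{i\le j:\ t<U_i\le t+hs\}$, $s\in[0,1]$, has intensity
\[
\mu(s):=\frac{h\,(j-N(s))}{1-hs}.
\]
That is, $\EEE\int_0^1H\,dN=\EEE\int_0^1H\mu\,ds$ for every bounded left-continuous process $H$ adapted to the natural filtration of $N$.
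\end{fact}

We first bound each $q(f_j)$ separately.

\begin{lem}\label{L}
If $\delta$ is small enough and (\ref{range}) holds, then for all $j\le n$ and $0<u\le2$,
\[
\PPP\big(q(f_j)>u\big)\le\exp\big(-(u^2-\e^2/2)L\big).
\]
\end{lem}

\noindent\textbf{Proof of Lemma \ref{L}}: Put
\[
m:=jh,\qquad r:=(2nhL)^{1/2},\qquad a:=2L/r.
\]
Then $ma^2\le nha^2=2L$ and $a\le(2\delta)^{1/2}$. We take $\delta\le1/2$, so that $a\le1$, $h\le1/2$ and $L\ge1$. With the notation of Fact \ref{F}, the path $f:=f_j$ and the intensity are
\begin{equation}\label{mu}
f(s)=\frac{N(s)-ms}{r},\qquad \mu(s)=m-\frac{hrf(s)}{1-hs}.
\end{equation}
Define $g,v,V$ from $f$ by (\ref{gv}) and (\ref{V}). These processes are adapted, and $V(0)=0$.

Between the jumps of $N$ we have $\dot v=-K(m/r+v)$. At a jump, which almost surely has size one, $v$ increases by $K/r$. Consequently,
\[
L\dot V=-Lv^2-mav\quad\text{between jumps},\qquad
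L\,\Delta V(s)=av(s-)+\frac{Ka^2}{4L}\quad\text{at a jump}.
\]
The process $Z(s):=\exp\big(LV(s)-L\e^2s/2\big)$ thus satisfies, path by path,
\begin{equation}\label{dZ}
dZ(s)=Z(s-)J(s-)\big(dN(s)-\mu(s)\,ds\big)+Z(s)\big(A(s)-L\e^2/2\big)\,ds,
\end{equation}
where
\[
J:=\exp\Big(av+\frac{Ka^2}{4L}\Big)-1,\qquad A:=-Lv^2-mav+\mu J.
\]

Let $\tau:=\inf\{s\in[0,1]:V(s)>u^2\}$, with $\tau:=1$ if this set is empty. For $s<\tau$ we have $V(s)\le4$. Hence $|v(s)|\le2/\e$, $|g(s)|\le2$ and $|f(s)|\le2+2\e\le3$. Taylor's formula and (\ref{mu}) then give, for $s<\tau$,
\[
J=av+\tfrac12a^2v^2+O\big(a^2/L+a^3\big),\qquad \mu=m+O(hr),
\]
where the implied constants depend only on $\e$. In particular $J=O(a)$. When we substitute in $A$, the terms $mav$ cancel. Since $ma^2\le2L$ and $ra=2L$, what remains is
\begin{equation}\label{cancel}
A=\big(\tfrac12ma^2-L\big)v^2+L\cdot O\big(1/L+a+h\big).
\end{equation}
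The first term is nonpositive, and $1/L+a+h\le2\delta+(2\delta)^{1/2}$. So, for $\delta$ small enough, $A(s)\le L\e^2/2$ for all $s<\tau$.

The process $1_{\{s\le\tau\}}Z(s-)J(s-)$ is bounded, left-continuous and adapted. Integrating (\ref{dZ}) over $(0,\tau]$ and applying Fact \ref{F}, we obtain $\EEE Z(\tau)\le Z(0)=1$. On the event $\{q(f)>u\}$, right-continuity gives $V(\tau)\ge u^2$, whence $Z(\tau)\ge\exp((u^2-\e^2/2)L)$. The lemma now follows from Markov's inequality. $\Box$

\medskip
\noindent\textbf{Proof of Proposition \ref{P}}: Decrease $\delta$ so that (\ref{range}) implies $e^{-\e^2L/2}\le1/2$. Lemma \ref{L} at level $\e$ then shows that $\PPP(q(f_j)\le\e)\ge1/2$ for $0\le j\le n$.

Let $E_j$ be the event that $j$ is the first index with $q(f_j)>u+\e$. It is independent of $f_n-f_j$, which has the law of $f_{n-j}$. Since $q$ is a seminorm,
\[
\PPP\big(q(f_n)>u\big)\ge\sum_{j=1}^n\PPP(E_j)\,\PPP\big(q(f_n-f_j)\le\e\big)
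\ge\tfrac12\,\PPP\Big(\max_{j\le n}q(f_j)>u+\e\Big).
\]
Bounding the left side by Lemma \ref{L} proves (\ref{max}). $\Box$

\subsection{Proof of Theorem \ref{T1}}\label{end}

Take $\delta$ from Proposition \ref{P}, and put $\rho:=1+\e$. For $k\ge e^{1/\delta}$, define
\[
n_k:=\lfloor\rho^k\rfloor,\qquad
\HH_k:=\Big\{\rho^{-l}:\ l\in\mathbb Z,\ \ \frac{\log k}{\delta n_k}\le\rho^{-l}\le\delta\Big\}.
\]
Since $\HH_k\subset[\rho^{-k},1)$, it has at most $k$ elements. For each $b\in\HH_k$, apply (\ref{max}) with $(n,h,L)=(n_k,b,\log k)$ and $u=\sqrt2+\e$. Each resulting bound is at most $2k^{-2-\e}$, and $\sum_kk\cdot2k^{-2-\e}<\infty$. By the Borel--Cantelli lemma and (\ref{incl}), almost surely, for all large $k$,
\begin{equation}\label{grid}
S_j(b\,\cdot)\in(\sqrt2+2\e)\,(2n_kb\log k)^{1/2}\,\CC\qquad\text{for all }j\le n_k\text{ and }b\in\HH_k.
\end{equation}

Given $n$ and $h\in[\wth_n,h_n]$, choose $k$ and $b=\rho^{-l}$ such that
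\[
\rho^{k-1}<n\le\rho^k,\qquad h\le b<\rho h.
\]
Then $n\le n_k<\rho n$, and $\log k/\log_2n\to1$ as $n\to\infty$. For all large $n$, uniformly in $h$, the assumptions of the theorem give
\[
b\le\rho h_n\le\delta,\qquad n_kb\ge n\wth_n\ge\frac{\log k}{\delta},\qquad n_kb\log k\le\rho^4\,nh\log_2n.
\]
The first two inequalities say that $b\in\HH_k$. Use (\ref{grid}) with $j=n$, then (\ref{stable}) with $\theta=h/b$, and then the third inequality. We find that, almost surely, for all large $n$ and all $h\in[\wth_n,h_n]$,
\[
\frac{\DD_{n,h,t}}{(2h\log_2n)^{1/2}}=\frac{S_n(h\,\cdot)}{(2nh\log_2n)^{1/2}}\in c_\e(\SSS+\e\BB),
\qquad c_\e:=(1+\e)^2(\sqrt2+2\e).
\]
Every element of $c_\e(\SSS+\e\BB)$ lies within distance $c_\e-\sqrt2+\e c_\e$ of $\sqrt2\,\SSS$. This number tends to zero with $\e$, so letting $\e\to0$ along a sequence proves (\ref{goal}). $\Box$

\medskip
\noindent\textbf{Remark}: A narrower range of bandwidths gives a smaller radius. Suppose that both sequences satisfy (\ref{CRS}), and that $\log(h_n/\wth_n)\le(\log n)^{\gamma+o(1)}$ for some $\gamma\in[0,1]$. For large $k$, the points $b$ selected above lie in $[\wth_{n_k},\rho^2h_{n_k}]$, so there are at most $k^{\gamma+o(1)}$ of them. The same proof with $u=\sqrt{1+\gamma}+\e$ then yields (\ref{goal}) with $\sqrt{1+\gamma}\,\SSS$ in place of $\sqrt2\,\SSS$. The case $\gamma=0$ was pointed out by Varron (2012).

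\begin{thebibliography}{99}

\bibitem{Arc} Arcones, M. A. (2003). The large deviation principle for stochastic processes, I. \emph{Theory Probab. Appl.} \textbf{47}, 567--583.

\bibitem{Bre} Br\'emaud, P. (1981). \emph{Point Processes and Queues: Martingale Dynamics}. Springer, New York.

\bibitem{Csa} Cs\'aki, E. (1977). The law of the iterated logarithm for normalized empirical distribution function. \emph{Z. Wahrsch. Verw. Gebiete} \textbf{38}, 147--167.

\bibitem{EM} Einmahl, J. H. J. and Mason, D. M. (1988). Strong limit theorems for weighted quantile processes. \emph{Ann. Probab.} \textbf{16}, 1623--1643.

\bibitem{Ell} Ellis, R. S. (1984). Large deviations for a general class of random vectors. \emph{Ann. Probab.} \textbf{12}, 1--12.

\bibitem{KL} Kabluchko, Z. and Lifshits, M. (2017). Adaptive energy saving approximation for random stationary processes. arXiv:1708.01999.

\bibitem{LS} Lifshits, M. and Setterqvist, E. (2015). Energy of taut strings accompanying Wiener process. \emph{Stochastic Process. Appl.} \textbf{125}, 401--427. arXiv:1405.1651.

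\bibitem{Lip} Liptser, R. (2009). Large deviations application to Billingsley's example. arXiv:0905.4334.

\bibitem{Mas} Mason, D. M. (1988). A strong invariance theorem for the tail empirical process. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} \textbf{24}, 491--506.

\bibitem{MS} Montgomery-Smith, S. J. (1993). Comparison of sums of independent identically distributed random vectors. \emph{Probab. Math. Statist.} \textbf{14}, 281--285.

\bibitem{SW} Shorack, G. R. and Wellner, J. A. (1986). \emph{Empirical Processes with Applications to Statistics}. Wiley, New York.

\bibitem{Var} Varron, D. (2012). Some uniform in bandwidth functional results for the tail uniform empirical and quantile processes. arXiv:1201.5517.

\end{thebibliography}

\end{document}
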